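# Neural Collapse with Nonnegative Features and a Bias under Imbalanced Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard classifier applies an affine map to nonnegative (ReLU) features. Under class imbalance, neural collapse has been described for nonnegative features without a bias, and for a bias with features of either sign. We determine the terminal-phase geometry of the unconstrained feature model when both are present, for arbitrary class sizes and every width $d\ge K$, where $K$ is the number of classes.

We prove the following. (1) The minimum-norm and max-margin problems are solved exactly by a convex program with only sign constraints, because its minimizers have nonnegative Cholesky factors. (2) The classifier and the centered features are given by powers of the Laplacian of one extremal weighted graph. (3) The class means need not be orthogonal. The orthogonality patterns that occur are exactly the connected threshold graphs. (4) A class with more than half of the samples has zero features. (5) Full orthogonality has an exact criterion, which fails for the usual long-tailed profiles. We also treat $L$ linear layers and explicit ranges of positive weight decay.

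## 1 Introduction

Deep classifiers are usually trained well past zero training error. Papyan, Han and Donoho [PHD20] found that in this terminal phase the last layer takes a simple form, called neural collapse:

- **Variability collapse:** all samples of a class share one feature vector.
- **Simplex geometry:** the centered class means form a regular simplex.
- **Self-duality:** the classifier vectors are proportional to the centered class means.
- **Nearest-mean decisions:** the network predicts the class with the closest mean.

Real datasets often have a few frequent classes and many rare ones. Variability collapse survives such imbalance, but the remaining geometry depends on details of the last layer. Two details are present in most architectures. The features are nonnegative because they come from a ReLU, and the classifier has a bias.

Each has been analyzed separately. Dang et al. [DTNH24] proved that nonnegative features without a bias have orthogonal class means under cross-entropy, whatever the class sizes. Liu [Liu24] proved that, for the squared loss and features of either sign, an unpenalized bias makes the geometry a function of the centered label matrix $\hat Y=(I-\mathbf n\mathbf 1^\top/N)D$. Here $\mathbf n$ lists the class sizes, $N$ is their sum and $D=\mathrm{diag}(\sqrt{\mathbf n})$.

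Neither solution applies when both are present. Liu's features have mean zero, so they cannot be nonnegative. With a bias, only differences of features reach the loss, so overlapping features can be cheaper than orthogonal ones. To our knowledge the combined problem was open even for two class sizes.

We solve it by building on Liu's reduction. The matrix $\hat Y\hat Y^\top=D^2-\mathbf n\mathbf n^\top/N$ is the Laplacian of the complete graph with weights $n_jn_k/N$. We show that nonnegativity replaces this graph by an extremal graph with degrees at most $n_k$. Liu finds the spectrum of $\hat Y$ by splitting off differences of equally large classes. We make the same splitting for two *unequal* classes and control the remaining coupling by a maximum principle. This orders the overlaps between class means, and the ordering produces a nonnegative factorization.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, Section 5 evaluates them on examples, and Section 6 concludes. The proofs are in the appendices.

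## 2 Related Works

The unconstrained feature model treats last-layer features as free variables [MPP20, FHLS21]. For balanced data its minimizers exhibit neural collapse [Z+21]. Zhu et al. [Z+21] also point out that ReLU features are nonnegative, and that the bias then compensates for their global mean.

For imbalanced data and features of either sign, Fang et al. [FHLS21] discovered minority collapse, and Hong and Ling [HL24] found its threshold for two class sizes. Thrampoulidis et al. [TKVB22] solved the bias-free max-margin problem for two class sizes. We borrow their use of a dual certificate with a strict sign pattern. For the squared loss, deep linear heads were solved without a bias in [D+23] and with one in [Liu24]. Recent work treats general label encodings [MMM26] and class-averaged losses [LXSH26].

For nonnegative features without a bias, orthogonality is known for cross-entropy [DTNH24] and for the supervised contrastive loss [K+24]. Whittington et al. [WDGB23, Appendix A.7] give a related argument for linear readouts of categorical variables.

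Following [S+18], Dorrell, Latham and Whittington [DLW26] showed that, with enough neurons, problems like ours are convex over the cone of completely positive matrices. These are the Gram matrices of nonnegative vectors. They note that optimization over this cone is NP-hard in general. A nonnegative factorization may also need far more than $K$ neurons [BS03]. We show that neither obstacle arises for one-hot labels. Our factorization argument draws on Fiedler's correspondence between Laplacians and nonobtuse simplices [Fie11].

## 3 Problem Setup

There are $K\ge3$ classes, of sizes $n_1\ge\dots\ge n_K>0$. The features $h_{k,i}$ are the columns of $H$, and their class means $\bar h_k$ are the columns of $\bar H$. Inequalities between matrices are **entrywise**, and $\circ$ is the entrywise product.

**Definition 3.1 ($L$-extended nonnegative feature model).** Let $W=W_L\cdots W_1$ have rows $w_1,\dots,w_K$. The feature dimension and all hidden widths are at least $K$. For a loss $\mathcal L$ and $\lambda>0$, the model is

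$$\min_{W_j,\ H\ge0,\ b}\ \sum_{k,i}\mathcal L(Wh_{k,i}+b,\,k)+\lambda\Omega,\qquad \Omega=\frac12\sum_{j=1}^L\|W_j\|_F^2+\frac12\|H\|_F^2. \tag{3.1}$$

Unequal positive weight decays reduce to (3.1) by rescaling the factors. The terminal phase corresponds to $\lambda\to0$. The squared loss then leads to

$$\min\ \Omega\quad\text{subject to}\quad H\ge0,\quad Wh_{k,i}+b=e_k. \tag{3.2}$$

Cross-entropy with $L=1$ leads to

$$\min\ \Omega\quad\text{subject to}\quad H\ge0,\quad \langle w_k-w_j,h_{k,i}\rangle+b_k-b_j\ge1\quad(j\ne k). \tag{3.3}$$

Put $\Pi=I-\mathbf 1\mathbf 1^\top/K$ and $X_c=\Pi X\Pi$. For a positive semidefinite matrix that annihilates $\mathbf 1$, all powers, including the inverse, are taken on $\mathbf 1^\perp$ and extended by zero. A *Laplacian* is a symmetric matrix with zero row sums and nonpositive off-diagonal entries. Its edges are the pairs with a negative entry. It is connected exactly when its kernel is spanned by $\mathbf 1$.

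**Definition 3.2 (Relaxed program).** A symmetric $K\times K$ matrix $X$ is *admissible* if $X\ge0$ and $X_c$ is positive definite on $\mathbf 1^\perp$. The relaxed program minimizes, over admissible $X$, the convex function

$$\Phi(X)=L\operatorname{tr}X_c^{-1/L}+\operatorname{tr}(D^2X).$$

An admissible matrix need not be positive semidefinite, let alone completely positive.

The *orthogonality graph* of $\bar H$ joins $j\neq k$ when $\langle\bar h_j,\bar h_k\rangle=0$. A graph is a *threshold graph* if there are real numbers $\eta_k$ such that $j,k$ are adjacent exactly when $\eta_j+\eta_k>0$. Equivalently, its vertices can be ordered so that, for $j<k$, every neighbor of $k$ other than $j$ is a neighbor of $j$ [MP95].

## 4 Theoretical Analysis

We first treat one linear layer, then $L$ layers, and finally the criterion for orthogonality.

### 4.1 Nonnegative Feature Model

**Theorem 4.1.** Let $L=1$.

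(a) $\Phi$ attains its minimum. An admissible $X$ is a minimizer if and only if $\Lambda=X_c^{-2}$ satisfies

$$D^2-\Lambda\ge0,\qquad (D^2-\Lambda)\circ X=0. \tag{4.1}$$

All minimizers give the same $\Lambda$. It is the unique maximizer of $\operatorname{tr}\Lambda^{1/2}$ among Laplacians with $\Lambda_{kk}\le n_k$ for all $k$.

(b) Every minimizer equals $T^\top T$ for an upper triangular $K\times K$ matrix $T\ge0$.

(c) A triple $(W,H,b)$ with $H\ge0$ solves (3.2) if and only if $h_{k,i}=\bar h_k$ for all $k,i$, the matrix $\bar H^\top\bar H$ minimizes $\Phi$, and

$$W=\Lambda^{1/2}\bar H^\top,\qquad b\mathbf 1^\top=I-W\bar H.$$

Such triples exist. They satisfy $WW^\top=\Lambda^{1/2}$, and $b$ is a probability vector.

(d) Problem (3.3) has the same solutions, up to adding a multiple of $\mathbf 1$ to $b$. Both optimal values equal $\operatorname{tr}\Lambda^{1/2}$.

**Proof.** See Subsection B.1. ∎

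Part (b) is the main point. It makes the relaxation exact at width $K$, with class $k$ using only the first $k$ neurons. Without the sign constraint, the limit of [Liu24, Theorem 4.2] is $WW^\top=(\hat Y\hat Y^\top)^{1/2}$ and $b=\mathbf n/N$. Thus $\Lambda$ takes the place of $\hat Y\hat Y^\top$.

**Theorem 4.2.** Let $L=1$, and consider any solution of (3.2), with $X=\bar H^\top\bar H$.

(a) If $n_j\ge n_k$, then $\|\bar h_j\|\le\|\bar h_k\|$ and $\|w_j\|\ge\|w_k\|$. Moreover $\langle\bar h_l,\bar h_j\rangle\le\langle\bar h_l,\bar h_k\rangle$ for all $l\notin\{j,k\}$.

(b) The orthogonality graph is a connected threshold graph.

(c) The Laplacian $\Lambda$ is that of the star with center $1$ and weights $n_2,\dots,n_K$ if and only if $n_1\ge N/2$. Furthermore:

- If $n_1<N/2$, then $X$ is unique and no class mean vanishes.
- If $n_1=N/2$, the possible matrices $X$ form a segment.
- If $n_1>N/2$, then $X$ is unique, $\bar h_1=0$ and $b=e_1$. All other means have positive inner products with each other.

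(d) Up to relabeling, every connected threshold graph on $K$ vertices is the orthogonality graph for some integer class sizes.

**Proof.** See Subsection B.2. ∎

So it is the rare classes that share neurons. By (d), the description of the possible patterns in (b) is complete. The next theorem returns to positive weight decay, with $\Lambda$ as in Theorem 4.1.

**Theorem 4.3.** Let $L=1$ in (3.1).

(a) *Squared loss* $\frac12\|z-e_k\|^2$. Suppose $\lambda\le n_K/(3\sqrt{n_1})$. Then all minimizers have $h_{k,i}=\bar h_k$, and their Gram matrices $\bar H^\top\bar H$ are exactly the symmetric matrices $X$ with

$$X\ge0,\qquad (X+\lambda D^{-2})_c=\Lambda^{-1/2},\qquad (D^2-\Lambda)\circ X=0. \tag{4.2}$$

If $n_1<N/2$, this means $X=X^*-\lambda D^{-2}$, where $X^*$ minimizes $\Phi$.

(b) For the squared loss and any $\lambda>0$, a minimizer can have nonzero pairwise orthogonal means only if $\Phi$ has a diagonal minimizer.

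(c) *Hinge loss* $\max_{j\ne k}(1-z_k+z_j)_+$. If $\lambda\le\sqrt{n_K}$, the minimizers are exactly the solutions of (3.3).

(d) *Cross-entropy.* Take minimizers with $\mathbf 1^\top b=0$, and let $m$ be their least margin. As $\lambda\to0$, the triples $(W/\sqrt m,H/\sqrt m,b/m)$ stay bounded, and every limit point solves (3.3).

**Proof.** See Subsection B.3. ∎

### 4.2 $L$-Extended Nonnegative Feature Model

**Theorem 4.4.** Let $L\ge1$ and $\alpha=L/(L+1)$. Theorem 4.1(a)–(c) and Theorem 4.2(a)–(c) hold with

$$\Lambda=X_c^{-1/\alpha},\qquad W=\Lambda^\alpha\bar H^\top,\qquad WW^\top=\Lambda^\alpha.$$

Now $\Lambda$ maximizes $\operatorname{tr}\Lambda^{1-\alpha}$, and the factors $W_j$ must attain equality in Lemma A.1. The optimal value of (3.2) is $\frac{L+1}2\operatorname{tr}\Lambda^{1-\alpha}$. For the squared loss, the minimizers of (3.1) stay bounded as $\lambda\to0$, and their limit points solve (3.2).

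**Proof.** Subsections B.1 and B.2 are written for general $L$. ∎

### 4.3 The Threshold for Orthogonality

**Theorem 4.5.** Let $L=1$ and $s_k=\sqrt{n_k}$.

(a) Problem (3.2) has a solution with pairwise orthogonal means if and only if some positive probability vector $v$ satisfies

$$s_k\propto v_k\|e_k-v\|\quad\text{and}\quad v_j+v_k\ge\|v\|^2\ \text{ for all } j\ne k.$$

(b) Put $\tau=s_{K-1}+s_K$ and $\Sigma=\sum_ks_k$. For the condition in (a), $N\le\tau\Sigma$ is necessary and $N\le\tau(\Sigma-6s_1)$ is sufficient.

(c) Suppose $\ell_1\ge2$ classes have size $N_1$ and the other $\ell_2\ge2$ have size $N_2\le N_1$. Put $t_*=1+\sqrt{K/\ell_1}$. The means are orthogonal if and only if

$$\frac{N_1}{N_2}\le\rho_*:=\frac{\ell_2+2(\ell_1-1)t_*}{\ell_1}.$$

For $N_1/N_2\ge\rho_*$, we have $\bar H^\top\bar H=\mu^{-1/2}I_{\ell_1}\oplus(N_2^{-1/2}I_{\ell_2}+\gamma\mathbf 1\mathbf 1^\top)$, where

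$$\mu=\frac{\ell_1^2N_1-\ell_2N_2}{\ell_1(\ell_1-1)},\qquad \gamma=\frac1{\ell_1}\Big(\frac1{t_*\sqrt{N_2}}-\frac1{\sqrt\mu}\Big).$$

**Proof.** See Subsection B.4. ∎

The two bounds in (b) agree asymptotically when $s_1/\Sigma\to0$.

## 5 Numerical Examples

These values are computed from the theorems. No networks were trained.

**An exact instance.** Let $\mathbf n=(14,14,1,1,1,1,1,1)$. Then $X=\frac15I_2\oplus(I_6+\frac1{15}\mathbf 1\mathbf 1^\top)$, so two rare classes have cosine $1/16$. The nonzero eigenvalues of $\Lambda$ are $25,4,1,1,1,1,1$. As a check, $\|W\|_F^2=\operatorname{tr}\Lambda^{1/2}=12$ agrees with $\|H\|_F^2=28/5+32/5$.

**Step imbalance.** With five classes of each size, $\rho_*\approx4.86$. The cosine between two rare classes is about $0.025$ at ratio $10$ and $0.061$ at ratio $100$.

**Long tails.** Let $n_k\propto\rho^{-(k-1)/(K-1)}$. The necessary condition in Theorem 4.5(b) becomes $\sqrt\rho\le2+\rho^{1/(2K-2)}$. It fails whenever $K\ge10$ and $\rho\ge10$.

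## 6 Conclusion

We determined the terminal-phase minimizers for nonnegative features, a free bias and arbitrary class sizes. They are governed by one extremal Laplacian, which replaces the centered label matrix. The orthogonality found without a bias holds only under the criterion of Theorem 4.5. In general the orthogonal pairs form a threshold graph.

Three cases remain outside these results: (1) cross-entropy at fixed $\lambda$, and weight decay above the stated ranges; (2) widths below $K$; (3) the max-margin problem for $L\ge2$.

## References

- [BP94] A. Berman, R. Plemmons. *Nonnegative Matrices in the Mathematical Sciences.* SIAM, 1994.
- [BS03] A. Berman, N. Shaked-Monderer. *Completely Positive Matrices.* World Scientific, 2003.
- [D+23] H. Dang et al. Neural collapse in deep linear networks: from balanced to imbalanced data. arXiv:2301.00437.
- [DKS21] Z. Dai, M. Karzand, N. Srebro. Representation costs of linear neural networks: analysis and design. NeurIPS 2021.
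- [DLW26] W. Dorrell, P. Latham, J. Whittington. Convex efficient coding. arXiv:2601.10482.
- [DTNH24] H. Dang, T. Tran, T. Nguyen, N. Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU feature model. arXiv:2401.02058.
- [FHLS21] C. Fang, H. He, Q. Long, W. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. PNAS, 2021.
- [Fie11] M. Fiedler. *Matrices and Graphs in Geometry.* Cambridge, 2011.
- [HL24] W. Hong, S. Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725.
- [K+24] G. Kini et al. Symmetric neural-collapse representations with supervised contrastive loss: the impact of ReLU and batching. ICLR 2024.
- [Liu24] H. Liu. The exploration of neural collapse under imbalanced data. arXiv:2411.17278.
- [LXSH26] Q. Li, H. Xiao, L. Shen, Y. Huang. Neural collapse on imbalanced datasets and open-set scenario. arXiv:2611.07753.
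- [MMM26] B. Massion, R. Makhlouf, E. Massart. The role of class encoding in neural collapse. arXiv:2606.00344.
- [MP95] N. Mahadev, U. Peled. *Threshold Graphs and Related Topics.* North-Holland, 1995.
- [MPP20] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.
- [PHD20] V. Papyan, X. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
- [S+18] A. Sengupta et al. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. NeurIPS 2018.
- [SSV12] R. Schilling, R. Song, Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.
- [TKVB22] C. Thrampoulidis, G. Kini, V. Vakilian, T. Behnia. Imbalance trouble: revisiting neural-collapse geometry. arXiv:2208.05512.
- [WDGB23] J. Whittington, W. Dorrell, S. Ganguli, T. Behrens. Disentanglement with biological constraints: a theory of functional cell types. arXiv:2210.01768.
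- [WLLM19] C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets v.s. their induced kernel. NeurIPS 2019.
- [Z+21] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. arXiv:2105.02375.

## A Auxiliary Lemmas

**Lemma A.1** ([DKS21]). If $W=W_L\cdots W_1$, then $\sum_j\|W_j\|_F^2\ge L\operatorname{tr}(WW^\top)^{1/L}$. Some factorization of $W$ attains equality if all widths are at least $\operatorname{rank}W$.

**Lemma A.2** (standard). Let $A$ be a connected Laplacian.

(i) For $t>0$, the matrix $(A+tI)^{-1}$ has positive entries. Every proper principal submatrix of $A$ is positive definite and has a nonnegative inverse. That inverse is positive if the graph of $A$ is complete.

(ii) For $0<\alpha<1$, $c_\alpha=\sin(\pi\alpha)/\pi$ and $u\perp\mathbf 1$,

$$A^\alpha=c_\alpha\int_0^\infty\big(I-t(A+tI)^{-1}\big)t^{\alpha-1}dt,\qquad A^{-\alpha}u=c_\alpha\int_0^\infty(A+tI)^{-1}u\,t^{-\alpha}dt.$$

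In particular $A^\alpha$ is a Laplacian whose graph is complete.

(iii) For $C=\{2,\dots,K\}$ and $k,l\in C$, we have $(e_k-e_1)^\top A^{-1}(e_l-e_1)=((A_{CC})^{-1})_{kl}\ge0$.

Part (i) is M-matrix theory [BP94, Chapter 6], and (ii) follows from the spectral theorem and (i). For (iii), solve $Ay=e_l-e_1$ with $y_1=0$.

**Lemma A.3** ([SSV12, Theorems 6.2 and 7.3]). Let $g(z)=\int\rho(dt)/(z+t)$, where $\rho$ is a finite nonzero positive measure on $(0,\infty)$. Then, for $z>0$,

$$\frac1{g(z)}=a_0+a_1z+\int\frac z{z+t}\,\sigma(dt),$$

with $a_0,a_1\ge0$ and a positive measure $\sigma$ on $(0,\infty)$ such that $\int\sigma(dt)/(1+t)<\infty$. Letting $z\to\infty$ gives $a_1=1/\rho((0,\infty))>0$.

## B Technical Details in Proof

### B.1 Proof of Theorem 4.1, for general $L$

**The relaxed program.** On a sublevel set of $\Phi$, the diagonal of $X$ is bounded and $0\le2X_{jk}\le X_{jj}+X_{kk}$. The eigenvalues of $X_c$ on $\mathbf 1^\perp$ are bounded away from zero. Hence sublevel sets are compact and a minimizer exists.

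The gradient of $\Phi$ is $D^2-\Lambda$, where $\Lambda=X_c^{-1/\alpha}$. By convexity, (4.1) is necessary and sufficient for optimality. It makes $\Lambda$ a connected Laplacian with $\Lambda_{kk}\le n_k$. It also gives $\operatorname{tr}(D^2X)=\operatorname{tr}(\Lambda X)=\operatorname{tr}\Lambda^{1-\alpha}$, so $\min\Phi=(L+1)\operatorname{tr}\Lambda^{1-\alpha}$.

Let $\tilde\Lambda$ be any Laplacian with $\tilde\Lambda_{kk}\le n_k$. Then

$$\operatorname{tr}\big(\Lambda^{-\alpha}(\tilde\Lambda-\Lambda)\big)=\operatorname{tr}\big(X(\tilde\Lambda-D^2)\big)\le0.$$

Thus $\Lambda$ is the unique maximizer of the strictly concave function $\operatorname{tr}\tilde\Lambda^{1-\alpha}$. This proves (a).

**Lemma B.1 (Ordering).** Let $X$ minimize $\Phi$, and let $j\ne k$ with $n_j\ge n_k$. For all $l\notin\{j,k\}$,

$$X_{jj}\le X_{kk},\qquad X_{lj}\le X_{lk},\qquad \Lambda_{lj}\le\Lambda_{lk},\qquad (\Lambda^\alpha)_{jj}\ge(\Lambda^\alpha)_{kk}.$$

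**Proof.** Let $u=e_j-e_k$, and let $Q=I-uu^\top/2$, which averages coordinates $j$ and $k$. Identify $u^\perp$ with functions on the graph in which $j$ and $k$ are merged into one vertex $*$.

The operator $\Lambda'=Q\Lambda|_{u^\perp}$ is self-adjoint, and its kernel consists of the constants. It has the form $(\Lambda'x)_l=\sum_m\omega_{lm}(x_l-x_m)$, where $\omega\ge0$ and the merged graph is connected. So $\Lambda'x$ is nonnegative at any maximum of $x$. Consequently $t(\Lambda'+tI)^{-1}$ does not increase the maximum of a function.

Put $\phi=QXu$ and $\delta=-Q\Lambda u$. Then $\delta\perp\mathbf 1$ and, for $l\ne*$,

$$\phi_l=X_{lj}-X_{lk},\quad \phi_*=\tfrac12(X_{jj}-X_{kk}),\quad \delta_l=\Lambda_{lk}-\Lambda_{lj},\quad \delta_*=\tfrac12(\Lambda_{kk}-\Lambda_{jj}).$$

At every vertex of the merged graph, (4.1) gives

$$\phi_l>0\ \Longrightarrow\ \delta_l\le0. \tag{B.1}$$

Indeed, for $l\ne*$ we get $X_{lj}>0$, so $\Lambda_{lj}=0$. For $l=*$ we get $X_{jj}>0$, so $\Lambda_{jj}=n_j\ge n_k\ge\Lambda_{kk}$.

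Write $x_t=(\Lambda+tI)^{-1}u=p_tu+Qx_t$. The coefficient $p_t=\frac12u^\top(\Lambda+tI)^{-1}u$ is positive, and it is $O(1/(1+t))$ because $u\perp\mathbf 1$. Applying $Q$ to $(\Lambda+tI)x_t=u$ gives

$$Qx_t=p_t(\Lambda'+tI)^{-1}\delta. \tag{B.2}$$

By Lemma A.2(ii), $\Pi\phi=Q\Lambda^{-\alpha}u=g(\Lambda')\delta$. Here $g$ is as in Lemma A.3, with the finite measure $\rho(dt)=c_\alpha p_tt^{-\alpha}dt$. Inverting on $u^\perp\cap\mathbf 1^\perp$ yields

$$\delta=a_0\Pi\phi+a_1\Lambda'\phi+\int\big(\phi-t(\Lambda'+tI)^{-1}\phi\big)\sigma(dt). \tag{B.3}$$

At a vertex $l$ where $\phi$ is maximal, all three terms are nonnegative. Therefore

$$\delta_l\ge a_1(\Lambda'\phi)_l\ge0. \tag{B.4}$$

Suppose $\max\phi>0$. By (B.1) and (B.4), $\Lambda'\phi$ vanishes at every maximum. Thus all neighbors of a maximum are maxima, and $\phi$ is a positive constant. Then $\Lambda_{lj}=0$ for all $l\ne*$. Also $\delta=0$ by (B.3), so $\Lambda_{lk}=0$. Since $K\ge3$, this contradicts connectivity. Hence $\phi\le0$, which gives the first two inequalities.

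Now let $l\ne*$. If $\phi_l=0$, then $\delta_l\ge0$ by (B.4). If $\phi_l<0$, then $X_{lk}>0$, so $\Lambda_{lk}=0$ and again $\delta_l\ge0$. This is the third inequality.

Finally, $y=(\Lambda'+tI)^{-1}\delta$ is orthogonal to $\mathbf 1$. If $y_*>0$, then $y$ has a negative minimum at some $l\ne*$, which forces $\delta_l<0$. So $y_*\le0$. By (B.2) and Lemma A.2(ii),

$$(\Lambda^\alpha)_{jj}-(\Lambda^\alpha)_{kk}=2(Q\Lambda^\alpha u)_*=-2c_\alpha\int_0^\infty(Qx_t)_*\,t^\alpha dt\ge0.\qquad∎$$

Every $k\ge2$ has a neighbor in $\Lambda$. The third inequality and (4.1) therefore give

$$\Lambda_{1k}<0,\qquad X_{1k}=0\qquad(k\ge2). \tag{B.5}$$

**Lemma B.2 (Nonnegative factorization).** Let $X$ be admissible, and assume:

- $R=X_c^{-1}$ is a Laplacian;
- $X_{1k}=0$ for $k\ge2$;
- $X_{jl}\le X_{jk}$ whenever $l<k$ and $j\notin\{l,k\}$.

Then $RX=I-v\mathbf 1^\top$ for a probability vector $v$, and $X=T^\top T$ with $T\ge0$ upper triangular.

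**Proof.** Since $RX\Pi=\Pi$, we have $RX=I-v\mathbf 1^\top$ for some $v$. From $\mathbf 1^\top R=0$ we get $\mathbf 1^\top v=1$. Given $k$, choose $j\ne k$ with $X_{kj}=0$. Then $v_k=-\sum_{l\ne k}R_{kl}X_{lj}\ge0$.

Next $RXv=0$, so $Xv=\theta\mathbf 1$ with $\theta=v^\top Xv\ge0$. For $y\perp\mathbf 1$ and real $c$,

$$(cv+y)^\top X(cv+y)=c^2\theta+y^\top X_cy\ge0.$$

Hence $X$ is the Gram matrix of some vectors $h_1,\dots,h_K$.

Fix $1\le i<K$, and put $P=\{1,\dots,i\}$ and $C=\{i+1,\dots,K\}$. Define

$$G=(R_{CC})^{-1}\ge0,\qquad \Gamma=-GR_{CP}\ge0,\qquad \beta=Gv_C\ge0.$$

The rows of $\Gamma$ sum to one because $R\mathbf 1=0$. For $k\in C$ let $r_k=h_k-\sum_{l\in P}\Gamma_{kl}h_l$. Multiplying the rows of $RX=I-v\mathbf 1^\top$ indexed by $C$ by $G$ shows that $\langle r_k,h_l\rangle=-\beta_k$ for all $l\in P$. The vector

$$q=\sum_{m=1}^Kv_mh_m-\sum_{m\in C}v_mr_m=\sum_{l\in P}(v_P+\Gamma^\top v_C)_l\,h_l$$

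is a nonnegative combination of $h_1,\dots,h_i$. It satisfies $\langle q,h_l\rangle=\theta':=\theta+v_C^\top Gv_C$ for all $l\in P$.

If $\theta'>0$, put $c_k=\beta_k/\theta'$. Otherwise $v_C=0$ and $\beta=0$, and we put $c_k=0$. In both cases $z_k=r_k+c_kq$ is the component of $h_k$ orthogonal to $h_1,\dots,h_i$. For distinct $j,k\in C$,

$$\langle z_j,z_k\rangle=\langle h_j,z_k\rangle=\sum_{l\in P}\Gamma_{kl}(X_{jk}-X_{jl})+c_k\langle h_j,q\rangle\ge0.$$

Gram–Schmidt now gives $X=T^\top T$. The first row of $T$ is $(\sqrt{X_{11}},0,\dots,0)$. Row $i+1$ has entries $\langle z_{i+1},z_k\rangle/\|z_{i+1}\|\ge0$ for $k>i$, and is zero if $z_{i+1}=0$. ∎

For a minimizer of $\Phi$, the matrix $R=\Lambda^\alpha$ is a Laplacian by Lemma A.2(ii). Lemma B.1 and (B.5) supply the other two hypotheses. This proves (b).

**Interpolation.** Take a feasible point of (3.2), and put $X=\bar H^\top\bar H$ and $A=\bar H\Pi$. Averaging the constraints over each class and multiplying by $\Pi$ removes the bias and gives $WA=\Pi$. Hence $X$ is admissible, and

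$$W=A^++W_\perp,\qquad A^+=X_c^{-1}\bar H^\top,\qquad W_\perp=W(I-AA^+).$$

It follows that $WW^\top=X_c^{-1}+W_\perp W_\perp^\top$. Lemma A.1, monotonicity of eigenvalues and $\|H\|_F^2\ge\operatorname{tr}(D^2X)$ now give $2\Omega\ge\Phi(X)$. Equality holds exactly when $W_\perp=0$, every feature equals its class mean, and Lemma A.1 is tight.

Conversely, by (b), every minimizer of $\Phi$ is the Gram matrix of some $\bar H\ge0$ of the given width. Taking $W=\Lambda^\alpha\bar H^\top$ and $b=v$ gives $W\bar H+b\mathbf 1^\top=I$ and attains the bound. This proves (c).

Let $\Omega^*$ be the optimal value of (3.2). For the squared loss, a minimizer of (3.1) has $\Omega\le\Omega^*$ and total loss at most $\lambda\Omega^*$. This gives the last assertion of Theorem 4.4.

**Margins.** Let $L=1$ and $R=\Lambda^{1/2}$. For any triple with $H\ge0$, put $Z=W\bar H+b\mathbf 1^\top$ and $m_{jk}=Z_{kk}-Z_{jk}$. Using $R\mathbf 1=0$, $\Lambda\le D^2$ and $\bar H^\top\bar H\ge0$,

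$$\sum_{j\ne k}|R_{jk}|m_{jk}=\langle R,Z\rangle=\langle W,R\bar H^\top\rangle\le\tfrac12\|W\|_F^2+\tfrac12\operatorname{tr}(\Lambda\bar H^\top\bar H)\le\Omega. \tag{B.6}$$

Thus feasible points of (3.3) have $\Omega\ge\operatorname{tr}R$, and the solutions of (3.2) attain this value.

Equality forces $h_{k,i}=\bar h_k$ and $W=R\bar H^\top$. It also forces $m_{jk}=1$ for all $j\ne k$, since $R_{jk}<0$. So column $k$ of $Z$ is $e_k+c_k\mathbf 1$ for some $c_k$. As $\mathbf 1^\top W=0$, all columns of $Z$ have the same sum, and the $c_k$ coincide. This proves (d). ∎

### B.2 Proof of Theorem 4.2

Parts (a)–(c) are proved for every $L$. Part (a) is Lemma B.1. It shows that the neighborhoods in the orthogonality graph are nested, and (B.5) gives connectivity. This proves (b).

**(c)** Let $R=\Lambda^\alpha$, $C=\{2,\dots,K\}$ and $G=(R_{CC})^{-1}>0$. By (B.5) and Lemma A.2(iii),

$$X_{kl}=G_{kl}-X_{11}\qquad(k,l\in C). \tag{B.7}$$

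For $k\in C$ we have $2X_{kk}\ge X_{11}+X_{kk}>0$, so $\Lambda_{kk}=n_k$. Hence $\Lambda_{11}\le N-n_1$, with equality exactly when $\Lambda$ is the star.

If $X_{11}=0$, then (B.7) and (4.1) force the star, so $n_1\ge N/2$. If $X_{11}>0$, then $n_1=\Lambda_{11}\le N-n_1$. Together these show that $\Lambda$ is the star exactly when $n_1\ge N/2$. The three cases follow.

- For $n_1<N/2$ we have $X_{11}>0$. Some edge of $\Lambda$ lies inside $C$, and there $X_{kl}=0$, so (B.7) determines $X$.
- For $n_1=N/2$, condition (4.1) holds for every $X_{11}\in[0,\min_{k,l}G_{kl}]$.
- For $n_1>N/2$ we have $X_{11}=0$, so $X_{CC}=G>0$ and $b=e_1$.

**(d)** Let $L=1$. For $X=\mathrm{diag}(1/a_k)$ with $a>0$, put $v=a/\sum_ka_k$. Column $k$ of $X_c^{-1}$ is $a_k(e_k-v)$, so

$$(X_c^{-2})_{kk}=a_k^2\|e_k-v\|^2,\qquad (X_c^{-2})_{jk}=a_ja_k\big(\|v\|^2-v_j-v_k\big)\quad(j\ne k). \tag{B.8}$$

Let $X^0$ correspond to $a=(1+\sqrt K,1,\dots,1)$, and put $R=(X^0_c)^{-1}$. By (B.8), $R^2$ is the Laplacian of the star with center $1$ and unit weights.

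The derivative of $X\mapsto-X_c^{-2}$ at $X^0$ is $\mathcal H(E)=RER^2+R^2ER$. For $j\in C$ we have $Re_j=e_j-v$ and $R^2e_j=e_j-e_1$. Hence, if $E$ is symmetric and $Ee_1=0$,

$$\mathcal H(E)_{jk}=2E_{jk}-(Ev)_j-(Ev)_k\qquad(j,k\in C).$$

A connected threshold graph $\mathcal G$ has a vertex adjacent to all others, which we label $1$. The star is realized by (c), so assume that $\mathcal G$ contains a triangle. Choose $\eta_2,\dots,\eta_K$ with $\eta_j+\eta_k$ positive on the edges inside $C$ and negative on the non-edges.

Define $E$ on $C\times C$ by $E_{jk}=\frac12(-\eta_j-\eta_k)_+$ for $j\ne k$, with the diagonal chosen so that $(Ev)_j=-\eta_j$. Then $\mathcal H(E)_{jk}=(\eta_j+\eta_k)_+$ for distinct $j,k\in C$.

Let $\mathcal S$ be the space of symmetric matrices that vanish on the edges of $\mathcal G$. The map $F\mapsto F_c$ is injective on $\mathcal S$. Indeed, $F_c=0$ means $F_{jk}=f_j+f_k$ for some $f$, and a connected graph with a triangle forces $f=0$. So the Hessian of $\operatorname{tr}X_c^{-1}$ is positive definite on $\mathcal S$ at every admissible point. At $X^0$ this Hessian is $\mathcal H$.

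Since $\mathcal H(E)$ vanishes on the non-edges, the implicit function theorem gives $F(\varepsilon)=O(\varepsilon^2)$, supported on the non-edges, such that $X=X^0+\varepsilon E+F(\varepsilon)$ has $X_c^{-2}=0$ on the non-edges. For small $\varepsilon>0$, the matrix $X$ is zero on the edges and positive elsewhere, while $X_c^{-2}$ is negative on the edges. Thus (4.1) holds with the real sizes $n_k=(X_c^{-2})_{kk}$.

This $X$ is a nondegenerate critical point of $\Phi$ on $\mathcal S$. It therefore persists, with the same strict signs, under small changes of $\mathbf n$. Choose $\mathbf n$ rational and clear denominators, which only rescales $X$. The resulting $\Lambda$ is not a star, so $X$ is the unique minimizer. ∎

### B.3 Proof of Theorem 4.3

Here $R=\Lambda^{1/2}$ and $s=\sqrt{n_1}$.

**Lemma B.3.** If $\Delta$ is diagonal and $0\le\Delta\le I/(3s)$, then $(R^{-1}-\Delta)_c$ is positive definite on $\mathbf 1^\perp$, and its inverse is a Laplacian.

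**Proof.** Since $\|\Lambda\|\le2s^2$, we have $\|R\|\|\Delta\|<1$. This gives positive definiteness. The matrix $R'=(I-R\Delta)^{-1}R$ is symmetric, annihilates $\mathbf 1$, and satisfies $R'(R^{-1}-\Delta)_c=\Pi$. So it is the required inverse.

Put $F=sI-R$. Since $R_{kk}^2\le\Lambda_{kk}\le s^2$, we have $F\ge0$, with row sums $s$. Also $2sF-F^2=s^2I-\Lambda\ge0$. Let $A=(I-s\Delta)^{-1}$ and $B=A\Delta\le I/(2s)$. Then $FBF\le F^2/(2s)\le F$.

From $I-R\Delta=(I+FB)A^{-1}$ and $R=s(I+FB)-FA$ we obtain

$$R'=sA-A(I+FB)^{-1}FA,\qquad (I+FB)^{-1}F=\sum_{m\ge0}(FB)^{2m}(F-FBF)\ge0.$$

The series converges because the row sums of $FB$ are at most $1/2$. Hence the off-diagonal entries of $R'$ are nonpositive. ∎

**(a)** Jensen's inequality gives $h_{k,i}=\bar h_k$. Fix $\bar H$, and put $X=\bar H^\top\bar H$, $\Delta=\lambda D^{-2}$ and $U=(X+\Delta)_c^{-1}$. Write $U(X+\Delta)=I-v\mathbf 1^\top$.

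The choice $W=U\bar H^\top$, $b=v$ has residual $W\bar H+b\mathbf 1^\top-I=-U\Delta$. It satisfies the stationarity equations in $W$ and $b$, so it is optimal for this $\bar H$. The resulting objective is $\frac\lambda2\Psi(X)$, where

$$\Psi(X)=\operatorname{tr}(X+\Delta)_c^{-1}+\operatorname{tr}(D^2X).$$

The first term is strictly convex in $X_c$, and the gradient of $\Psi$ is $D^2-(X+\Delta)_c^{-2}$. If (4.2) has a solution, its solutions are therefore exactly the minimizers of $\Psi$ subject to $X\ge0$. It remains to show that solutions exist and have nonnegative factorizations.

The bound on $\lambda$ gives $\Delta\le I/(3s)$, so Lemma B.3 applies. If $n_1\ge N/2$, take the symmetric $X$ with zero first row and $X_c=(R^{-1}-\Delta)_c$. It is nonnegative by Lemma A.2(iii), and it satisfies (4.2) because $\Lambda$ is the star.

If $n_1<N/2$, choose an edge $kl$ of $\Lambda$ with $k,l\ge2$. Lemmas B.3 and A.2(iii) give

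$$X^*_{11}-\frac1{3s}=(e_k-e_1)^\top\Big(X^*-\frac I{3s}\Big)(e_l-e_1)\ge0.$$

Since $X^*_{11}$ is the least diagonal entry of $X^*$, the matrix $X^*-\Delta$ satisfies (4.2). It is the only solution, because the graph of $\Lambda$ is connected and contains a triangle.

Now let $X$ be any solution of (4.2) and $X^*$ any minimizer of $\Phi$. By (B.5), $X_{1k}=0$ for $k\ge2$. The matrix $X+\Delta-X^*$ has zero centered part and vanishes at these positions, so it is constant on $\{2,\dots,K\}^2$. Thus $X$ inherits the off-diagonal ordering of $X^*$. Lemmas B.3 and B.2 give $X=T^\top T$ with $T\ge0$.

**(b)** The reduction to $\Psi$ holds for all $\lambda$. Suppose an optimal $X$ is diagonal with positive diagonal. Replace $\bar h_j$ by $\bar h_j+\varepsilon\bar h_k$. This is feasible for $\varepsilon\ge0$, and for small $\varepsilon$ of either sign if $j=k$. It changes $X$ by $\varepsilon X_{kk}(e_je_k^\top+e_ke_j^\top)+O(\varepsilon^2)$.

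Hence $D^2-(X+\Delta)_c^{-2}$ is nonnegative with zero diagonal. By (4.1), the diagonal matrix $X+\Delta$ minimizes $\Phi$.

**(c)** Let $\zeta_k$ be the mean hinge loss of class $k$, so that $m_{jk}\ge1-\zeta_k$. By (B.6), the objective is at least

$$\lambda\operatorname{tr}R+\sum_k(n_k-\lambda R_{kk})\zeta_k.$$

All coefficients of $\zeta_k$ are positive, since $R_{kk}^2<\Lambda_{kk}\le n_k$. Solutions of (3.3) attain $\lambda\operatorname{tr}R$. So the minimizers are exactly the points with zero loss and $\Omega=\operatorname{tr}R$.

**(d)** We use the standard comparison of [WLLM19]. The optimal value tends to zero with $\lambda$, so $m\to\infty$. Put $M=\Omega/\operatorname{tr}R$. By (B.6), $M\ge m$.

A solution of (3.3), rescaled to have the same $\Omega$, has margin $M$ and loss at most $NKe^{-M}$. Therefore

$$\tfrac12e^{-m}\le\log(1+e^{-m})\le NKe^{-M},$$

and $M/m\to1$. The rescaled triples are thus feasible for (3.3), with cost tending to $\operatorname{tr}R$. The margin constraints bound the differences of their biases, and the claim follows. ∎

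### B.4 Proof of Theorem 4.5

**(a)** By (B.7), a diagonal minimizer has $X_{11}>0$, so its whole diagonal is positive. Substituting (B.8) into (4.1) gives the criterion.

**(b)** Write $\nu_k=\|e_k-v\|$.

*Necessity.* Rescale so that $s_k=v_k\nu_k$. By Lemma B.1, $v_k$ is nonincreasing, so $\nu_k$ is nondecreasing. Put $\tau'=v_{K-1}+v_K$. Define the nondecreasing weights $\omega_l=\nu_l^2$ for $l<K$ and $\omega_K=\nu_{K-1}\nu_K$. Then

$$s_l(s_l-\tau)\le\omega_lv_l(v_l-\tau').$$

For $l<K$ this follows from $\tau\ge\nu_l\tau'$, and for $l=K$ it is an equality. Let $\omega$ be the weight at the first index with $v_l\le\tau'$. Summing gives

$$N-\tau\Sigma\le\omega\sum_lv_l(v_l-\tau')=\omega(\|v\|^2-\tau')\le0.$$

*Sufficiency.* The hypothesis implies $\varepsilon:=s_1/\Sigma<1/6$. On the set of probability vectors with entries at most $2\varepsilon$, we have $1-2\varepsilon\le\nu_k\le1+\varepsilon$. The ratio of these bounds is less than $2$. So the continuous map sending $v$ to the normalization of $(s_k/\nu_k)_k$ preserves this set.

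By Brouwer's theorem there is a fixed point, with $v_k=cs_k/\nu_k$ for some $c>0$. Since $(1-2\varepsilon)^2/(1+\varepsilon)^2\ge1-6\varepsilon$, for $j\ne k$ we get

$$v_j+v_k=(v_j+v_k)\sum_lv_l\ge\frac{c^2\tau\Sigma}{(1+\varepsilon)^2}\ge\frac{c^2N}{(1-2\varepsilon)^2}\ge\|v\|^2.$$

**(c)** Here $n_1<N/2$, so the minimizer is unique. Suppose $N_1/N_2\ge\rho_*$. Let $\Lambda$ be the Laplacian with weight $N_2/\ell_1$ between a large and a small class, weight $(N_1-\ell_2N_2/\ell_1)/(\ell_1-1)$ between two large classes, and no other edges. Its degrees are the class sizes.

As in [Liu24], split $\mathbf 1^\perp$ into zero-sum vectors on the large classes, zero-sum vectors on the small classes, and the span of $u=(\mathbf 1/\ell_1,-\mathbf 1/\ell_2)$. On these spaces $\Lambda$ has eigenvalues $\mu$, $N_2$ and $KN_2/\ell_1$.

For the stated $X$, the matrix $X_c$ acts on the first two spaces as $\mu^{-1/2}$ and $N_2^{-1/2}$. On the third,

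$$u^\top Xu=\frac1{\ell_1\sqrt\mu}+\frac1{\ell_2\sqrt{N_2}}+\gamma=\|u\|^2\Big(\frac{KN_2}{\ell_1}\Big)^{-1/2}.$$

Hence $X_c=\Lambda^{-1/2}$. Using $\ell_1t_*^2=2\ell_1t_*+\ell_2$, we find that $\gamma$ has the sign of $N_1/N_2-\rho_*$. So $X$ is admissible and satisfies (4.1). It is diagonal only when $N_1/N_2=\rho_*$.

For smaller ratios, take $a=(x\mathbf 1_{\ell_1},\mathbf 1_{\ell_2})$ in (B.8), with $1\le x\le t_*$. The inequalities in (a) reduce to $\ell_1x^2\le2\ell_1x+\ell_2$, which holds on this interval. The corresponding ratio of class sizes is continuous in $x$. It equals $1$ at $x=1$ and $\rho_*$ at $x=t_*$. So every ratio in $[1,\rho_*]$ has a diagonal minimizer. ∎
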